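# A Non-monotone Adaptive Trust Region Method without Bounded Quasi-Newton Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract -** The convergence theorem of Li, Zhou, Wu and Sun for a non-monotone adaptive trust region method assumes uniformly bounded model matrices. We remove this bound and put no growth condition in its place. The objective may be non-convex. It is assumed to be bounded below, with a gradient that is locally Lipschitz and is uniformly continuous on the initial level set. Sub-problems are solved exactly. If the non-monotone weights stay away from 1 and the direction defining the radius obeys a simple selection rule, then the gradients tend to zero for every positive semidefinite secant update, with arbitrary skipping. Examples show that neither of these two conditions can be deleted. We also give a BFGS or DFP version with restarts at non-positive curvature, a radius cap and a relaxed angle test. It needs $O(\varepsilon^{-2})$ function and gradient evaluations when the gradient is Lipschitz. For weights away from 1, it is Q-superlinear whenever the iterates tend to a point near which the Hessian is positive definite and Lipschitz.

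**Keywords:** *adaptive trust region method, non-monotone approach, secant equation, global convergence, complexity.*

## 1. INTRODUCTION

We study the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

in which $f$ is continuously differentiable and need not be convex. Our notation is as follows:

- $\|\cdot\|$ denotes the Euclidean norm, $g=\nabla f$, $f_k=f(x_k)$ and $g_k=g(x_k)$.
- $d_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\mathcal L=\{x: f(x)\le f_0\}$.
- $B_k$ is the symmetric model matrix. For $q\ne0$, the descent cosine and the model curvature are

$$c_k(q)=-\frac{g_k^Tq}{\|g_k\|\,\|q\|},\qquad b_k(q)=\frac{q^TB_kq}{\|q\|^2}.$$

A trust region method obtains its trial step from the sub-problem

$$\min\ m_k(d)=f_k+g_k^Td+\tfrac12d^TB_kd,\qquad s.t.\ \|d\|\le\Delta, \tag{2}$$

and compares the change in $f$ with the predicted reduction $pred_k(d)=m_k(0)-m_k(d)$. Shi and Guo [2] compute the radius from the model. They pick $q_k$ with $c_k(q_k)\ge\tau>0$ and try the radii

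$$\Delta=\rho^p\bar\Delta_k,\quad p=0,1,\dots,\qquad \bar\Delta_k=\frac{c_k(q_k)\|g_k\|}{\beta_k}. \tag{3}$$

Here $\rho\in(0,1)$ and $\beta_k=b_k(q_k)+i$, with $i$ the least non-negative integer that makes $\beta_k$ positive. Kamandi, Amini and Ahookhosh [5] suggested taking $q_k=d_{k-1}$ when this vector passes the angle test, and $q_k=-g_k$ otherwise. A non-monotone version of their method is analyzed in [6] for bounded matrices.

Non-monotone acceptance tests replace $f_k$ by a larger reference value. Those of Grippo, Lampariello and Lucidi [3] and of Ahookhosh and Amini [4] are, respectively,

$$F_k=\max_{0\le j\le\min\{k,M\}}f_{k-j},\qquad R_k=\eta_kF_k+(1-\eta_k)f_k,\quad \eta_k\in[0,1]. \tag{4}$$

Li, Zhou, Wu and Sun [1] joined (3) with $R_k$. Their main theorem states that $\|g_k\|\to0$ for $f\in C^2$ under two hypotheses:

**(H1)** $f$ is bounded below, and $g$ is uniformly continuous on an open convex set containing $\mathcal L$.

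**(H2)** $\|B_k\|\le M_0$ for all $k$.

However, their matrices come from a quasi-Newton formula, and (H2) can then fail. A single small value of $y_k^Td_k$ can make a BFGS or DFP matrix arbitrarily large.

The known relaxations of (H2) in trust region theory still restrict the size of $B_k$. Powell [7] obtained $\liminf\|g_k\|=0$ under linear growth. The frameworks [8, 9] obtain it when $\sum_k(1+\max_{j\le k}\|B_j\|)^{-1}=\infty$. If $\|B_k\|=O(k^a)$, the sharp complexity of reaching $\|g_k\|\le\varepsilon$ is $O(\varepsilon^{-2/(1-a)})$ for $a<1$ and exponential for $a=1$ [10, 11]. The recent $O(\varepsilon^{-2})$ bound of [12] assumes that $\|B_k\|$ is bounded in terms of $\|g_k\|$, and verifies this for safeguarded limited-memory updates. In line search methods, BFGS and DFP can fail [13, 14], and the usual remedies alter the update [15] or enforce an angle test [16]. We shall see that an angle test does not suffice for (3), because $B_k$ also determines the radius.

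In this paper we replace size restrictions by the secant equation. This equation keeps the model curvature moderate along the previous step. We show that, when the radius is very small, the sub-problem must then turn the next step towards $-g_k$ by a definite amount. After boundedly many turns, the previous step passes the angle test and restores the radius. This leads to three results.

- Theorem 9 proves global convergence under assumptions implied by those of [1], provided $\limsup\eta_k<1$ or the steps obey a gradient bound. With a suitable choice of $q_k$, it covers all positive semidefinite secant updates.
- Theorems 10 and 11 show that the conditions on $q_k$ and $\eta_k$ cannot be deleted. In particular, the theorem of [1] is false as stated when the weights approach 1.
- Theorems 12 and 14 give, for one BFGS or DFP method, both $O(\varepsilon^{-2})$ complexity for Lipschitz gradients and superlinear convergence under standard local assumptions and $\limsup\eta_k<1$.

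Section 2 describes the method and its basic properties. Section 3 treats global convergence, Section 4 treats rates, and Section 5 concludes.

## 2. THE ADAPTIVE TRUST REGION METHOD

Our analysis rests on three assumptions.

**(A1)** $f\ge f_{\rm low}$ on $R^n$, and $g$ is locally Lipschitz.

**(A2)** There are $\Lambda\ge1$ and a set $U\subseteq\mathbb N=\{0,1,\dots\}$ of updating iterations such that every $B_k+\Lambda I$ is positive semidefinite, $B_{k+1}=B_k$ for $k\notin U$, and

$$b_{k+1}(d_k)\le\frac{\|y_k\|}{\|d_k\|}+\Lambda,\qquad k\in U.$$

If $U$ has an element smaller than $k$, let $i$ be the largest one and put $v_k=d_i$.

**(A3)** There is $\sigma\in(0,1]$ such that, whenever $v_k$ is defined, at least one of the following holds:

$$c_k(v_k)^2\,b_k(q_k)\le b_k(v_k)+\Lambda, \tag{5}$$

$$c_k(q_k)\ge c_k(v_k)+\sigma. \tag{6}$$

Thus $q_k$ may have much larger curvature than a good descent direction $v_k$ only if it is distinctly better aligned with $-g_k$. Lemma 1 shows how to guarantee (A2) and (A3) in advance.

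**Algorithm 1** (Non-monotone adaptive trust region method)

**Step 1** Choose $x_0$, a symmetric $B_0$, $\mu,\rho\in(0,1)$, $\tau\in(0,1]$, an integer $M\ge0$, weights $\eta_k\in[0,1]$, and a non-increasing sequence $\gamma_k\ge0$ tending to zero. Set $k=0$.

**Step 2** If $g_k=0$, stop. Otherwise put $\zeta_k=\|g_k\|/\max\{\|g_k\|,\gamma_k\}$.

**Step 3** Choose $q_k$ and $\beta_k>0$ such that

$$c_k(q_k)\ge\tau\zeta_k,\qquad b_k(q_k)\le\beta_k\le\max\{b_k(q_k),1\}, \tag{7}$$

and set $p=0$.

**Step 4** Compute a global solution $d$ of (2) with the radius (3).

**Step 5** If $R_k-f(x_k+d)<\mu\,pred_k(d)$, increase $p$ by one and return to Step 4.

**Step 6** Put $x_{k+1}=x_k+d$, $\Delta_k=\Delta$, $p_k=p$ and $pred_k=pred_k(d)$. Form $B_{k+1}$, increase $k$ by one and return to Step 2.

With $\gamma_k\equiv0$ and the Shi–Guo value of $\beta_k$, this is the method of [1], which we call the *original method*. We read that method as in [2]: the radius has positive sign, $p$ restarts at each iterate, and $q_k$ is fixed during the inner loop. Positive $\gamma_k$ are needed only for superlinear convergence. Note that $\zeta_k=1$ whenever $\|g_k\|\ge\gamma_k$. If $M=0$, the weights play no role and we take them to be zero. A run that stops has found a stationary point, so we consider infinite runs.

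For positive semidefinite matrices we use the following rule.

**Rule Q.** Let $q_k$ be the first of the vectors $-B_k^{-1}g_k,\ v_k,\ -g_k$ that exists and passes the angle test in (7). The first candidate may be omitted at any iteration.

Without its first candidate, this is essentially the rule of [5]. Our principal example is the following.

**Algorithm 2** (BFGS or DFP version)

Run Algorithm 1 with $\tau<1$, $B_0$ positive definite and $\gamma_k=(k+1)^{-2}$. Use Rule Q with all three candidates and $v_k=d_{k-1}$, and take $\beta_k=\max\{b_k(q_k),\zeta_k\}$. If $y_k^Td_k\le0$, restart with $B_{k+1}=I$. Otherwise apply one of the following formulas, the same one throughout the run:

$$\text{BFGS:}\quad B_{k+1}=B_k-\frac{B_kd_kd_k^TB_k}{d_k^TB_kd_k}+\frac{y_ky_k^T}{y_k^Td_k},$$

$$\text{DFP:}\quad B_{k+1}=\Big(I-\frac{y_kd_k^T}{y_k^Td_k}\Big)B_k\Big(I-\frac{d_ky_k^T}{y_k^Td_k}\Big)+\frac{y_ky_k^T}{y_k^Td_k}.$$

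Both formulas preserve positive definiteness and satisfy $B_{k+1}d_k=y_k$. They are applied however small $y_k^Td_k>0$ may be.

**Lemma 1** Assumptions (A2) and (A3) hold in each of the following situations.

(i) (H2) holds and $q_k$ is any direction allowed by (7). One may take $U=\mathbb N$.

(ii) $\tau<1$, Rule Q is used, all $B_k$ are positive semidefinite, and each iteration makes a secant update ($B_{k+1}d_k=y_k$), a restart ($B_{k+1}=I$) or a skip ($B_{k+1}=B_k$). Here $U$ consists of the secant updates and restarts.

In particular, they hold for Algorithm 2 with $U=\mathbb N$.

**Proof.** In (i), take $\Lambda=\max\{1,2M_0\}$ and $\sigma=1$. Then (A2) and (5) are immediate.

In (ii), take $\Lambda=1$ and $\sigma=1-\tau$. A secant update gives $b_{k+1}(d_k)=y_k^Td_k/\|d_k\|^2$, and a restart gives $b_{k+1}(d_k)=1$. So (A2) holds. If the rule selects $-B_k^{-1}g_k$, the Cauchy–Schwarz inequality gives $c_k(v_k)^2\|g_k\|^2\le(g_k^TB_k^{-1}g_k)\,b_k(v_k)$. Hence

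$$c_k(v_k)^2b_k(q_k)\le\frac{(g_k^TB_k^{-1}g_k)^2}{\|g_k\|^2\|B_k^{-1}g_k\|^2}\,b_k(v_k)\le b_k(v_k),$$

which implies (5). If it selects $v_k$, (5) is clear. If it reaches $-g_k$, then $c_k(v_k)<\tau$ and $c_k(q_k)=1$, so (6) holds. □

Assumptions (A1)–(A3) are in force in Lemmas 2–8. Lemma 2 is a form of the model decrease estimate of Shi and Guo.

**Lemma 2** Every trial step $d$ with radius $\Delta$ satisfies

$$pred_k(d)\ge\tfrac12c_k(q_k)\|g_k\|\Delta\ge\tfrac12\beta_k\Delta^2, \tag{8}$$

$$-g_k^Td\ge\max\{0,\ pred_k(d)-\tfrac12\Lambda\Delta^2\}. \tag{9}$$

**Proof.** We have $\Delta b_k(q_k)\le\Delta\beta_k\le c_k(q_k)\|g_k\|$. Comparing $d$ with the feasible point $\Delta q_k/\|q_k\|$ gives (8). Comparing it with $-d$ gives $g_k^Td\le0$. Finally, $-g_k^Td=pred_k(d)+\frac12d^TB_kd$ and $d^TB_kd\ge-\Lambda\Delta^2$. □

Put $\omega_k(r)=\sup\{\|g(x)-g_k\|: x\in\mathcal L,\ \|x-x_k\|\le r\}$.

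**Lemma 3** Suppose that $x_k\in\mathcal L$ and a trial radius satisfies

$$\omega_k(\Delta)+\Lambda\Delta\le\tfrac12(1-\mu)c_k(q_k)\|g_k\|. \tag{10}$$

Then $f_k-f(x_k+d)\ge\mu\,pred_k(d)$, and the trial step is accepted.

**Proof.** Let $\phi(t)=f(x_k+td)$. At any $t\in[0,1]$ with $\phi(t)\le f_0$, inequalities (8)–(10) give

$$\phi'(t)\le-pred_k(d)+(\Lambda\Delta+\omega_k(\Delta))\Delta\le-\mu\,pred_k(d)<0.$$

Let $t^*$ be the largest $t\in[0,1]$ such that $\phi\le f_0$ on $[0,t]$. Since $\phi'(t^*)<0$, we must have $t^*=1$. Integration proves the inequality, and acceptance follows from $R_k\ge f_k$. □

**Lemma 4** Each inner loop is finite, all iterates lie in $\mathcal L$, and $F_k$ decreases to a finite limit $F_\infty$. If $\eta_j\le\eta<1$ for all $j\ge k$, then

$$F_k-F_{k+M+1}\ge\mu(1-\eta)^M pred_k. \tag{11}$$

**Proof.** If $x_k\in\mathcal L$, then (10) holds for large $p$, so the loop ends. On acceptance,

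$$f_{k+1}\le R_k-\mu\,pred_k\le F_k-\mu\,pred_k. \tag{12}$$

Induction gives $f_{\rm low}\le F_{k+1}\le F_k\le f_0$ and $x_{k+1}\in\mathcal L$.

For $j>k$ we have $f_{j+1}\le\eta_jF_k+(1-\eta_j)f_j$, and so $F_k-f_{j+1}\ge(1-\eta)(F_k-f_j)$. Starting from (12), we obtain $F_k-f_j\ge\mu(1-\eta)^Mpred_k$ for $k+1\le j\le k+M+1$. This is (11). □

## 3. GLOBAL CONVERGENCE

We first show that a short step makes a better angle with $-g_k$ than any direction of moderate curvature that is distinctly worse aligned than $q_k$.

**Lemma 5** If $v\neq0$ and $c_k(q_k)\ge c_k(v)+\sigma$, then

$$c_k(d_k)\ge c_k(v)+\frac{\sigma^2}{4}-\frac{(b_k(v)+2\Lambda)\Delta_k}{\|g_k\|}.$$

**Proof.** Normalize $v$, and put $u=q_k/\|q_k\|$, $t=\sigma/2$ and $w=(1-t)v+tu$. Then $\|w\|\le1$ and $-g_k^Tw\ge(c_k(v)+t\sigma)\|g_k\|$. Since $A=B_k+\Lambda I$ is positive semidefinite,

$$\tfrac12w^TB_kw\le\tfrac12w^TAw\le v^TAv+t^2u^TAu\le b_k(v)+\tfrac54\Lambda+t^2b_k(q_k).$$

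The point $\Delta_kw$ is feasible in (2), and $\Delta_kb_k(q_k)\le\|g_k\|$. Therefore

$$\frac{pred_k}{\|g_k\|\Delta_k}\ge c_k(v)+t\sigma-t^2-\frac{(b_k(v)+\frac54\Lambda)\Delta_k}{\|g_k\|}.$$

By (9) and $\|d_k\|\le\Delta_k$, we have $c_k(d_k)\ge(pred_k-\frac12\Lambda\Delta_k^2)/(\|g_k\|\Delta_k)$. As $t\sigma-t^2=\sigma^2/4$, the result follows. □

Define

$$\theta=\frac{(1-\mu)\tau^3\sigma^2}{80},\qquad N=\Big\lceil\frac{8}{\sigma^2}\Big\rceil.$$

The next lemma takes the place of (H2). It says that $N+1$ updates force a definite amount of progress, however large the matrices are.

**Lemma 6** Let $L\ge0$, $K=L+\Lambda$, $\|g_k\|\ge2\gamma_k$ and $0<r\le\theta\|g_k\|/K$. Suppose that $g$ is $L$-Lipschitz on $\{x\in\mathcal L:\|x-x_k\|\le2r\}$. If $\{k,\dots,l\}$ contains at least $N+1$ elements of $U$, then

$$\sum_{j=k}^l\Delta_j>\rho r,\qquad \sum_{j=k}^l pred_j\ge\tfrac14\tau\rho r\|g_k\|. \tag{13}$$

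**Proof.** If $j\ge k$ and $\|x_j-x_k\|\le r$, then $\|g_j-g_k\|\le\theta\|g_k\|$. Consequently

$$\|g_j\|\ge\tfrac12\|g_k\|\ge\gamma_j,\qquad c_j(q_j)\ge\tau,\qquad Kr\le2\theta\|g_j\|. \tag{14}$$

Suppose that $\sum_{j=k}^l\Delta_j\le\rho r$. Then any two of $x_k,\dots,x_{l+1}$ are within distance $r$, and (14) holds for $k\le j\le l$.

No trial step is rejected in these iterations. Otherwise a radius $\Delta_j/\rho\le r$ would have been rejected, although

$$\omega_j(r)+\Lambda r\le Kr\le2\theta\|g_j\|\le\tfrac12(1-\mu)\tau\|g_j\|,$$

contrary to Lemma 3. Hence $\Delta_j=\bar\Delta_j$, and $\beta_j\ge\tau\|g_j\|/r\ge\tau K/(2\theta)>1$. By (7),

$$b_j(q_j)=\beta_j\ge\frac{\tau K}{2\theta},\qquad k\le j\le l. \tag{15}$$

Moreover, (8), (9) and (14) give

$$c_j(d_j)\ge\tfrac12\tau-\theta>0,\qquad k\le j\le l. \tag{16}$$

Let $i<j$ be consecutive elements of $U\cap\{k,\dots,l\}$. Then $v_j=d_i$ and $B_j=B_{i+1}$, so (A2) gives $b_j(v_j)\le K$. Also,

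$$|c_j(d_i)-c_i(d_i)|\le\Big\|\frac{g_j}{\|g_j\|}-\frac{g_i}{\|g_i\|}\Big\|\le\frac{2Lr}{\|g_j\|}\le4\theta.$$

In particular, $c_j(v_j)\ge\tau/2-5\theta\ge\tau/4$. Assumption (A3) leaves two cases at iteration $j$.

*Case 1: (5) holds.* Then (15) gives $\tau^3K/(32\theta)\le2K$, that is, $\theta\ge\tau^3/64$. The definition of $\theta$ excludes this.

*Case 2: (6) holds.* Then Lemma 5 and (14) give

$$c_j(d_j)\ge c_i(d_i)-4\theta+\frac{\sigma^2}{4}-6\theta\ge c_i(d_i)+\frac{\sigma^2}{8}.$$

So Case 2 occurs for each of at least $N$ consecutive pairs. By (16), the last cosine exceeds $N\sigma^2/8\ge1$, which is impossible. This proves the first inequality in (13).

For the second, let $l'\le l$ be the first index with $\sum_{j=k}^{l'}\Delta_j>\rho r$. Then (14) holds for $k\le j\le l'$, and it remains to sum (8) over these indices. □

**Lemma 7** If $\sum_k\Delta_k<\infty$, then $\{x_k\}$ converges to a stationary point.

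**Proof.** The iterates have a limit $x^*$. Suppose that $g(x^*)\ne0$. We may assume that $U$ is infinite, since otherwise $B_k$ is eventually constant and Lemma 1(i) allows $U=\mathbb N$. Let $L$ be a Lipschitz constant of $g$ on a ball about $x^*$. Choose $r>0$ so that this ball has radius at least $3r$ and $r\le\theta\|g(x^*)\|/(2L+2\Lambda)$. Lemma 6 gives $\sum_{j\ge k}\Delta_j>\rho r$ for every large $k$, a contradiction. □

For weights near 1 we need a substitute for (11). Let $\omega(r)=\sup\{\|g(x)-g(x')\|:x,x'\in\mathcal L,\ \|x-x'\|\le r\}$.

**Lemma 8** Let $\varepsilon,\delta>0$ satisfy $\omega(\delta)+\Lambda\delta\le\frac12(1-\mu)\tau\varepsilon$. Suppose that $\gamma_k\le\varepsilon\le\|g_k\|$.

(i) If $\Delta_k<\delta$, then $f_{k+1}\le f_k-\frac12\mu\tau\varepsilon\Delta_k$.

(ii) If $\Delta_k\ge\delta$ and $\|g_j\|\ge\varepsilon$ for $k\le j\le k+M$, then $F_{k+M+1}\le F_k-\frac12\mu\tau\varepsilon\delta$.

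**Proof.** Part (i) follows from Lemma 3 and (8). For (ii), we show by induction that $f_{j+1}\le F_k-\frac12\mu\tau\varepsilon\delta$ for $k\le j\le k+M$. If $\Delta_j\ge\delta$, as is the case for $j=k$, this follows from (8), (12) and $F_j\le F_k$. Otherwise, (i) gives $f_{j+1}\le f_j$. □

We can now state the main theorem.

**Theorem 9** Suppose that (A1)–(A3) hold and Algorithm 1 generates an infinite sequence.

(i) If $\limsup\eta_k<1$, then $\liminf\|g_k\|=0$ and every accumulation point is stationary. If $g$ is also uniformly continuous on $\mathcal L$, then

$$\lim_{k\to\infty}\|g_k\|=0. \tag{17}$$

(ii) If the weights are arbitrary and $g$ is uniformly continuous on $\mathcal L$, then $\liminf\|g_k\|=0$. If also $\|d_k\|\le C\max\{\|g_k\|,\gamma_k\}$ for some $C>0$ and all $k$, then (17) holds.

**Proof.** Consider the following property: for all $\varepsilon,r>0$ there is $k_0$ such that

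$$k_0\le k\le l\ \text{ and }\ \min_{k\le j\le l}\|g_j\|\ge\varepsilon\quad\Longrightarrow\quad\sum_{j=k}^l\Delta_j\le r. \tag{18}$$

We first derive the conclusions of (i) from (18), by a classical trapping argument (see [17]). If $\|g_k\|\ge\varepsilon$ for all large $k$, then (18) gives $\sum\Delta_k<\infty$, contrary to Lemma 7. Hence $\liminf\|g_k\|=0$.

Suppose that there is a non-stationary accumulation point, or that $g$ is uniformly continuous on $\mathcal L$ and (17) fails. In either case there are $\varepsilon,r>0$ and infinitely many $k$ such that $\|g\|\ge\varepsilon$ on $\{x\in\mathcal L:\|x-x_k\|\le r\}$. Fix such a $k\ge k_0$. By (18) and induction, all later iterates stay in this set. This contradicts $\liminf\|g_k\|=0$.

*Part (i).* Summing (11) over large $k$ gives $\sum pred_k<\infty$. For large $j$ with $\|g_j\|\ge\varepsilon$, (8) gives $pred_j\ge\frac12\tau\varepsilon\Delta_j$. Thus (18) holds.

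*Part (ii).* Suppose that $\|g_k\|\ge\varepsilon$ for all large $k$, and choose $\delta$ as in Lemma 8. Since $F_k$ converges, Lemma 8(ii) shows that $\Delta_k<\delta$ eventually. Lemma 8(i) then gives $\sum\Delta_k<\infty$, contrary to Lemma 7. So $\liminf\|g_k\|=0$.

Now assume the bound on $\|d_k\|$. In the spirit of [3], we show that $f_k\to F_\infty$. First,

$$f_{j+1}-f_j\le\|d_j\|\,\omega(\|d_j\|). \tag{19}$$

Indeed, if $f_{j+1}>f_j$, follow the segment from $x_j$ to $x_{j+1}$ until $f$ first equals $f_{j+1}$. This part of the segment lies in $\mathcal L$ and $g_j^Td_j\le0$, so integration gives (19).

We claim that for each $a>0$ there is $a'>0$ such that, for large $j$, the inequality $f_j\le F_\infty-a$ implies $f_{j+1}\le F_\infty-a'$. Choose $s>0$ with $s\omega(s)\le a/2$. If $\|d_j\|\le s$, then (19) gives $f_{j+1}\le F_\infty-a/2$. If $\|d_j\|>s$ and $j$ is large, then $\|g_j\|>s/C>\gamma_j$. In that case (8) and (12) give

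$$f_{j+1}\le F_j-\frac{\mu\tau s^2}{2C}\le F_\infty-\frac{\mu\tau s^2}{4C}.$$

This proves the claim. If $f_j\le F_\infty-a$ for infinitely many $j$, then $M$ applications of the claim give $F_{j+M}<F_\infty$ for some $j$, which is impossible. Since $f_k\le F_k$, we conclude that $f_k\to F_\infty$.

By (12), $pred_k\to0$. Fix $\varepsilon$ and take $\delta$ as in Lemma 8. By (8), every large $j$ with $\|g_j\|\ge\varepsilon$ has $\Delta_j<\delta$. By Lemma 8(i), the sum in (18) is then at most $2(f_k-f_{l+1})/(\mu\tau\varepsilon)$. As $f_k$ converges, (18) holds, and (17) follows. □

By Lemma 1(i), part (i) contains Theorems 10 and 11 of [1] for weights bounded away from 1. For other weights, the argument in [1] uses the bound $\|d_k\|\le C\|g_k\|$ (Lemma 7 there), and part (ii) covers every run that obeys it. By Lemma 1(ii), Theorem 9 also applies to the original method with $\tau<1$, Rule Q and any positive semidefinite secant update. Algorithm 2 satisfies $\bar\Delta_k\le\max\{\|g_k\|,\gamma_k\}$, so part (ii) applies to it for all weights.

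The next two theorems show that the restrictions on directions and weights are needed. Both use the familiar device of prescribing a run and interpolating its data. In the first, (A1) and (A2) hold, and (6) holds with $\sigma=0$.

**Theorem 10** Consider the original method with $q_k=-g_k$, $B_0=I$, any parameters, and either the BFGS or the DFP formula. There is $f\in C^\infty(R^2)$, with bounded Hessian and bounded level sets, for which the run from $x_0=0$ has $y_k^Td_k>0$ for all $k$ and converges to a non-stationary point.

**Proof.** Let $e_1,e_2$ be the coordinate vectors. We construct gradients $g_k=h_k-e_1$ for a run in which every first trial step is accepted.

Suppose that $h_0,\dots,h_{k-1}$ have been chosen. Put $B_0(h)=I$. For $k\ge1$, let $B_k(h)$ be the update of $B_{k-1}$ with the pair $(d_{k-1},\,h-h_{k-1})$. Let $\Delta_k(h)$ and $d_k(h)$ be the first radius and trial step for the matrix $B_k(h)$ and the gradient $h-e_1$. They are continuous in $h$ while the matrix is positive definite and $\|h\|<1$, because (2) then has a unique solution. For $k\ge1$ we maintain

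$$h_{k-1}^Td_{k-1}<0,\qquad \Delta_k(0)<\tfrac14\Delta_{k-1},\qquad e_2^Td_k(0)\ne0. \tag{20}$$

Choose $s>0$ so small that every $h$ on the circle $\|h\|=s$ satisfies $s\le\min\{(1-\mu)/8,\ \Delta_k(h)^k\}$ and, if $k\ge1$,

$$(h-h_{k-1})^Td_{k-1}>0,\qquad\Delta_k(h)<\tfrac14\Delta_{k-1},\qquad e_2^Td_k(h)\ne0.$$

On this circle the predicted reduction $P(h)$ is at least $\frac7{16}\Delta_k(h)$, by (8). Positive definiteness gives $(e_1-h)^Td_k(h)\ge P(h)$. Therefore

$$e_1^Td_k(h)\ge P(h)-s\Delta_k(h)\ge\max\{\tfrac14\Delta_k(h),\ \mu P(h)\}. \tag{21}$$

So $t(h)=-h^Td_k(h)$ is positive at $-se_1$ and negative at $se_1$. It has a zero $\hat h$ on the circle that is a limit of points of the circle with $t(h)>0$. Clearly $\hat h\ne\pm se_1$. Also $\hat h\ne\pm se_2$, since that would force $e_2^Td_k(\hat h)=0$. This is excluded by the choice of $s$ if $k\ge1$, and by $d_0(h)=e_1-h$ if $k=0$. Hence both coordinates of $\hat h$ are non-zero.

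Let $B^+$ be the update of $B_k(h)$ with the pair $(d_k(h),-h)$, and let $h\to\hat h$ on the circle with $t(h)>0$. For BFGS, $t(h)B^+\to\hat h\hat h^T$. For DFP, $t(h)^2B^+$ tends to a positive multiple of $\hat h\hat h^T$. In both cases $B^+_{11}\to\infty$, and eventually $B^+_{21}\ne0$.

Take for $h_k$ such an $h$ close to $\hat h$. Then $B_{k+1}(0)=B^+$ and $\Delta_{k+1}(0)=1/B^+_{11}<\Delta_k/4$. The step $d_{k+1}(0)$ solves $(B^++\lambda I)d=e_1$ for some $\lambda\ge0$, so it is not a multiple of $e_1$. Thus (20) holds for $k+1$, and the construction continues.

Since $\Delta_0\le9/8$, the points $x_k=\sum_{j<k}d_j$ satisfy $\|x_k\|\le3/2$ and converge to some $x^*$. By (21), the closed discs with centres $x_k$ and radii $\Delta_k/10$ are disjoint. Let $\psi$ be smooth, supported in the unit disc and equal to 1 near 0. Let $\chi$ be smooth, zero for $\|x\|\le2$ and equal to $\|x\|^2$ for $\|x\|\ge3$. Define

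$$f(x)=-e_1^Tx+\chi(x)+\sum_{k\ge0}\psi\Big(\frac{10(x-x_k)}{\Delta_k}\Big)\,h_k^T(x-x_k).$$

For each $m$, the derivatives of order $m$ of the $k$th summand are $O(\Delta_k^{k+1-m})$. So the series converges uniformly with all its derivatives. Hence $f$ is smooth, with bounded Hessian and bounded level sets. We have $f(x_k)=-e_1^Tx_k$ and $g(x_k)=h_k-e_1$. By (21), every first trial step is accepted, so the method generates this run. Finally, $g(x^*)=-e_1$. □

**Theorem 11** Let $M\ge2$, and let the weights be any sequence with $\limsup\eta_k=1$. Consider the original method for $n=1$, with $B_0=1$, the secant update $B_{k+1}=y_k/d_k$ if $y_kd_k>0$, and a restart otherwise. There is $f\in C^\infty(R)$ for which the run from $x_0=0$ satisfies (H1) and (H2), but $\limsup|g_k|=1$.

**Proof.** Choose $0=k_0<k_1<\cdots$ with $k_{i+1}\ge k_i+3$ and $\sum_i(1-\eta_{k_i+2})<\infty$. Put $t_i=2^{-i-1}$. For $k_i\le k<k_{i+1}$ prescribe $g_k=-a_k$, where

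$$(a_k,d_k)=\begin{cases}(1,\ 1),&k=k_i,\\ (t_i,\ t_i/(1-t_i)),&k=k_i+1,\\ (2^{-j}t_i(1-t_i),\ 1),&k=k_i+2+j,\ j\ge0.\end{cases}$$

Substitution in the update rule shows that $B_k=a_k/d_k\in(0,1]$ for all $k$. Thus (H2) holds, the first radius and the first trial step both equal $d_k$, and $pred_k=a_kd_k/2$.

Set $f_0=0$ and $f_{k+1}=f_k-pred_k$, except that

$$f_{k+1}=\eta_kf_{k-2}+(1-\eta_k)f_k-pred_k\qquad\text{for }k=k_i+2.$$

Since $M\ge2$, we always have $R_k-f_{k+1}\ge pred_k$, so these steps are accepted. Also

$$0\le f_{k_i}-f_{k_{i+1}}\le\tfrac12(1-\eta_{k_i+2})+2t_i,$$

and $f_k\in[f_{k_i}-2,f_{k_i}]$ for $k_i\le k\le k_{i+1}$. Hence $\{f_k\}$ is bounded. The data satisfy

$$|f_{k+1}-f_k|\le2d_k^2,\qquad a_k+a_{k+1}\le2d_k,\qquad d_k\le1. \tag{22}$$

Let $\ell_k(x)=f_k-a_k(x-x_k)$. Let $\chi:[0,1]\to[0,1]$ be smooth, zero near 0 and one near 1. Put $f=\ell_0$ on $(-\infty,0]$, and

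$$f(x)=\ell_k(x)+\chi\Big(\frac{x-x_k}{d_k}\Big)\big(\ell_{k+1}(x)-\ell_k(x)\big),\qquad x\in[x_k,x_{k+1}].$$

As $x_k\to\infty$, this defines a smooth function on $R$ with the prescribed data. By (22), $f$ is bounded below and $f''$ is bounded, so (H1) holds. Yet $|g_{k_i}|=1$ for all $i$. □

The bound $\|d_k\|\le C\|g_k\|$ used in [1] fails on this run, so it does not follow from (H1) and (H2).

## 4. CONVERGENCE RATE

The estimates of Lemma 6 do not involve the size of the matrices, so they also yield complexity bounds. Counting iterations in blocks is usual for non-monotone methods; see [18].

**Theorem 12** Suppose that (A1)–(A3) hold with $U=\mathbb N$, that $g$ is $L$-Lipschitz on $\mathcal L$, and that $\Gamma=\sum\gamma_k^2<\infty$. Put $K=L+\Lambda$, $D=f_0-f_{\rm low}$ and $C_0=4(N+1)/(\mu\tau\rho\theta)$.

(i) If $\eta_k\le\eta<1$ for all $k$, then

$$\sum_{k\ge0}\|g_k\|^2\le4\Gamma+\frac{C_0(M+1)KD}{(1-\eta)^M}.$$

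(ii) For arbitrary weights, if $\|g_k\|\ge\varepsilon>0$ for all $k<T$, then

$$T\le\frac{4\Gamma}{\varepsilon^2}+(N+M+1)\Big(1+\frac{C_0KD}{\varepsilon^2}\Big).$$

(iii) If in (ii) also $\beta_k\ge\zeta_k$ for all $k$, then the number of trial steps in these $T$ iterations is at most

$$2T+\frac{T\log\big(2K/(1-\mu)\big)+\Gamma\varepsilon^{-2}}{\log(1/\rho)}.$$

**Proof.** (i) If $\|g_k\|\ge2\gamma_k$, Lemma 6 with $r=\theta\|g_k\|/K$ gives

$$\|g_k\|^2\le\frac{4K}{\tau\rho\theta}\sum_{j=k}^{k+N}pred_j. \tag{23}$$

The other indices contribute at most $4\Gamma$. By (11), $\sum pred_j\le(M+1)D/(\mu(1-\eta)^M)$. Summing (23) proves the bound.

(ii) The indices with $2\gamma_k>\varepsilon$ form an initial segment of length at most $4\Gamma/\varepsilon^2$. Divide the remaining indices below $T$ into blocks of length $N+M+1$ and one incomplete block. Put $r=\theta\varepsilon/K$ and $\delta=\rho r/(N+1)$.

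If a complete block starts at $k$, Lemma 6 gives $j\in\{k,\dots,k+N\}$ with $\Delta_j>\delta$. Since $K\delta\le\theta\varepsilon$, Lemma 8(ii) applies at $j$. Therefore

$$F_k-F_{k+N+M+1}\ge\tfrac12\mu\tau\varepsilon\delta=\frac{2\varepsilon^2}{C_0K}.$$

The total decrease of $F_k$ is at most $D$, which bounds the number of complete blocks.

(iii) If $p_k\ge1$, the radius $\rho^{p_k-1}\bar\Delta_k$ violates (10). By (3), this gives $\rho^{p_k-1}>(1-\mu)\beta_k/(2K)$. Hence, in all cases,

$$p_k+1\le2+\frac{\log\big(2K/(1-\mu)\big)+\log(1/\zeta_k)}{\log(1/\rho)}.$$

For $k<T$ we have $\log(1/\zeta_k)\le\gamma_k^2/\varepsilon^2$. Summation completes the proof. □

Parts (ii) and (iii) use only the first $T$ iterations, so they also hold for runs that stop. Thus Algorithm 2 reaches $\|g_k\|<\varepsilon$ with $O(\varepsilon^{-2})$ sub-problems, function values and gradients. No first-order method has a better dimension-independent order on this class of functions [19].

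For the local rate we use a published result.

**Lemma 13** (Byrd and Nocedal [20, Theorem 3.2]) Let $B_k$ be generated by the BFGS formula from a positive definite matrix and any pairs $(d_k,y_k)$ with $y_k^Td_k>0$. Suppose that $\sum\|y_k-Hd_k\|/\|d_k\|<\infty$ for a symmetric positive definite $H$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and

$$\|(B_k-H)d_k\|=o(\|d_k\|). \tag{24}$$

The same conclusions hold for DFP. Its inverse matrices obey the BFGS formula with $d_k$ and $y_k$ interchanged, and the hypothesis then holds with $H^{-1}$. This gives boundedness and $B_k^{-1}y_k-d_k=o(\|d_k\|)$, from which (24) follows.

In both cases we also have $B_{k+1}-B_k\to0$. For BFGS, both $y_k$ and $B_kd_k$ equal $Hd_k+o(\|d_k\|)$, so the difference of the two rank-one terms tends to zero. For DFP, apply this argument to the inverses and use boundedness.

**Theorem 14** Suppose that (A1) holds, $\limsup\eta_k<1$, and Algorithm 2 generates an infinite sequence converging to $x^*$. Suppose that $f$ has a Lipschitz continuous Hessian near $x^*$ and that $H=\nabla^2f(x^*)$ is positive definite. Then $d_k=-B_k^{-1}g_k$ for all large $k$, and

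$$\lim_{k\to\infty}\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}=0.$$

**Proof.** By Theorem 9, $g(x^*)=0$. Put $z_k=x_k-x^*$ and $E_k=F_k-f(x^*)$. Throughout, $k$ is large, and $\kappa,C>0$ and $\lambda\in(0,1)$ denote constants that may change between occurrences. The quantities $\|z_k\|^2$, $\|g_k\|^2$ and $f_k-f(x^*)$ are bounded by constant multiples of one another. Moreover,

$$\|y_k-Hd_k\|\le C(\|z_k\|+\|z_{k+1}\|)\|d_k\|. \tag{25}$$

In particular $y_k^Td_k>0$, so there are no more restarts.

*The errors are summable.* Let $m=N+2M+1$, and choose $i\in\{k,\dots,k+M\}$ with $f_i=F_{k+M}$. Then $E_{k+m}\le f_i-f(x^*)\le C\|g_i\|^2$. If $\|g_i\|<2\gamma_i$, this gives $E_{k+m}\le C\gamma_k^2$. Otherwise (23) holds at $i$, with a local Lipschitz constant. Then some $j\in\{i,\dots,i+N\}$ has $pred_j\ge\kappa\|g_i\|^2$, and (11) gives

$$E_k-E_{k+m}\ge F_j-F_{j+M+1}\ge\kappa E_{k+m}. \tag{26}$$

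In both cases $\sqrt{E_{k+m}}\le\lambda\sqrt{E_k}+C\gamma_k$. Since $\sum\gamma_k<\infty$, we obtain $\sum\sqrt{E_k}<\infty$, and so $\sum\|z_k\|<\infty$. By (25), Lemma 13 and the remarks after it apply.

*The first trial step is eventually the quasi-Newton step.* Since $B_k$ and $B_k^{-1}$ are bounded, $c_k(-B_k^{-1}g_k)\ge\kappa$. If this direction fails the angle test, then $\tau\zeta_k>\kappa$. So $c_k(q_k)\ge\kappa$ in any case. Also $\kappa\le\beta_k\le C$ and $\bar\Delta_k\to0$. Formula (3) and Lemma 3 now give $\Delta_k\ge\kappa\|g_k\|$. By (8),

$$pred_k\ge\kappa\max\{\|g_k\|^2,\|d_k\|^2\}. \tag{27}$$

Hence (26) holds for all large $k$, with $j=i$. So $\|g_k\|$ tends to zero at a geometric rate, and $\zeta_k\le(k+1)^2\|g_k\|\to0$. It follows that eventually $q_k=-B_k^{-1}g_k$ and $\beta_k=b_k(q_k)$. Then $\bar\Delta_k=\|q_k\|$, and the first trial step is $q_k$.

*This step is eventually accepted.* Relation (24) concerns accepted steps, which need not be parallel to $q_k$, so we transfer it to $z_k$. By Taylor's theorem, (24) and (27),

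$$f_k-f_{k+1}=pred_k+\tfrac12d_k^T(B_k-H)d_k+o(\|d_k\|^2)\ge\kappa\,(f_k-f(x^*)).$$

Therefore $\|z_{k+j}\|\le C\lambda^j\|z_k\|$ and $\|d_{k+j}\|\le C\lambda^j\|z_k\|$ for all $j\ge0$. Since $z_k=-\sum_{j\ge0}d_{k+j}$,

$$\frac{\|(B_k-H)z_k\|}{\|z_k\|}\le C\sum_{j\ge0}\lambda^j\,\frac{\|(B_k-H)d_{k+j}\|}{\|d_{k+j}\|}.$$

The fractions on the right are uniformly bounded. For fixed $j$ they tend to zero, by (24) and $B_{k+j}-B_k\to0$. Dominated convergence gives $(B_k-H)z_k=o(\|z_k\|)$.

Thus $g_k=B_kz_k+o(\|z_k\|)$ and $q_k=-z_k+o(\|z_k\|)$. Both $f_k-f(x_k+q_k)$ and $pred_k(q_k)=-\frac12g_k^Tq_k$ equal $\frac12z_k^THz_k+o(\|z_k\|^2)$. As $\mu<1$ and $R_k\ge f_k$, the step is accepted. Finally, $z_{k+1}=z_k+q_k=o(\|z_k\|)$. □

If $f$ is strongly convex with a locally Lipschitz Hessian, then $\mathcal L$ is compact and Theorem 9 supplies the convergence assumed here. For such $f$ and $\limsup\eta_k<1$, both versions of Algorithm 2 either stop at the minimizer or converge to it superlinearly, from every $x_0$ and every positive definite $B_0$.

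## 5. CONCLUSIONS AND FUTURE WORKS

For the adaptive radius (3), a bound on the model matrices can be replaced by positive semidefiniteness, the secant equation and a rule that offers the previous step as a direction. Gradient convergence then follows under the smoothness hypotheses of [1], provided the weights stay away from 1 or the radius is capped. Under the additional assumptions of Theorems 12 and 14, one BFGS or DFP method has both the optimal order of complexity and a superlinear local rate.

Unlike the growth conditions of [7–11], our assumptions require eigenvalues bounded below, and we solve the sub-problems exactly. The analysis therefore does not settle the behaviour of unsafeguarded SR1 updates or truncated conjugate gradient steps. Powell's damped update is also not covered. These cases are left for future study.
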